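# REGION INDEPENDENT OPTIMAL ESTIMATION OF A NOT TOO SMOOTH DENSITY

Claude

*Autonomous unpublished manuscript*

Key Words and Phrases: Kernel density estimation, cross-validation, boundary effect, simultaneous oracle inequality

AMS Subject Classifications: Primary 62G07, Secondary 62G20

## ABSTRACT

The best bandwidth for a kernel density estimator depends on the region over which square error is integrated. This paper asks whether one estimator, told neither the region nor the smoothness of the density, can match the best bandwidth on all regions. The dimension is $d\ge2$, and the kernel is smooth, radial, nonnegative and compactly supported.

The answer depends on the Hölder exponent $\alpha$ of the boundary, with critical value $\alpha_d=6(d-1)/(3d-2)$. A single estimator asymptotically does as well as the best bandwidth, with constant one, on every bounded region with $\alpha>\alpha_d$. This holds for every bounded density that is not too smooth there, in the sense that the integrated square bias is at least of order $h^4$. If $1<\alpha<\alpha_d$, every estimator loses a power of $n$, along a subsequence, for some such region and density. Since $\alpha_d<2$, boundaries of class $C^2$ suffice in every dimension.

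## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be a sample from a bounded density $f$ on $\mathbb R^d$. For a kernel $K$ and a bandwidth $h>0$, put $K_h(x)=h^{-d}K(x/h)$ and

$$\hat f_n(x,h)=\frac1n\sum_{i=1}^nK_h(x-X_i).$$

The accuracy of this estimator on a region $A$ is measured by

$$M_n(A,h)=E\int_A(\hat f_n(x,h)-f(x))^2dx .$$

Hall (1982) found that likelihood cross-validation on an interval is dominated by the behavior of $f$ at the endpoints. The report of Marron (undated), which is the starting point here, removes this effect by replacing the indicator of the interval with a smooth function $q$. It argues that the resulting bandwidth is asymptotically optimal for the weight $q/f$, provided $f$ is not too smooth. For a single error criterion fixed in advance, the problem was soon settled. Stone (1984) treated unweighted square error for every bounded density, and Marron (1985) corrected the likelihood criterion.

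The dependence on the region remains. A density estimate is drawn once and then read on many regions, each of which has its own best bandwidth. Local cross-validation (Hall and Schucany (1989), Mielniczuk, Sarda and Vieu (1989)) treats a given point or weight under smoothness assumptions. Pointwise adaptive rules, as in Lepski, Mammen and Spokoiny (1997), lose a logarithmic factor.

The closest work is on multi-group learning; see Rothblum and Yona (2021), Tosh and Hsu (2022) and, for fast rates, Sun, Chzhen, Ganassali and Stoltz (2026). There one predictor competes with arbitrary candidates on each member of a family of sets, with a remainder governed by the size of the family. For sets with $C^\alpha$ boundaries, such a remainder cannot be smaller than $n^{-\alpha/(\alpha+d-1)}$, the rate at which a boundary can be located (Korostelev and Tsybakov (1993)). This is negligible beside the kernel rate $n^{-4/(d+4)}$ only if $\alpha>4(d-1)/d$, which excludes the class of $C^2$ regions in every dimension $d\ge2$.

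In this paper it is shown that kernel estimators are not subject to that barrier. For smooth, radial, nonnegative, compactly supported kernels, and bounded densities that are not too smooth, the true critical exponent is

$$\alpha_d=\frac{6(d-1)}{3d-2}=2-\frac2{3d-2}.$$

It equals $3/2$ in the plane and $12/7$ in three dimensions. Above it, one estimator is asymptotically optimal on all bounded regions. Below it, no estimator always attains even the right rate. Thus Hall's endpoint effect has a multivariate counterpart that no choice of criterion can remove.

Section 2 explains the exponent heuristically. Section 3 defines the estimator, and section 4 gives the smoothness conditions. The theorems are in section 5, and remarks are in section 6. Section 7 proves the main analytic lemma. Sections 8 and 9 prove the theorems.

## 2. THE BOUNDARY EFFECT

This section is informal and is not used in the proofs. Throughout the paper, $K_hu$ denotes the convolution $K_h*u$.

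Let $h=n^{-1/(d+4)}$, so that the error to be matched is about $h^4=h^{-d}/n$. Describing a $C^\alpha$ boundary to within $t$ takes $t^{-(d-1)/\alpha}$ parameters, each costing $1/n$. So a layer of thickness $t\approx h^{\alpha d/(d-1)}$ remains unresolved. If the estimates preferred on its two sides differ by $J$, the layer costs $J^2t$. Taking $J\approx1$ gives the condition $\alpha>4(d-1)/d$.

However, the biases of two kernel estimators are positively correlated. With $\widehat K$ and $\mathcal Ff$ denoting Fourier transforms,

$$\int(f-K_hf)(f-K_{h'}f)=(2\pi)^{-d}\int(1-\widehat K(h\xi))(1-\widehat K(h'\xi))|\mathcal Ff(\xi)|^2d\xi>0 .$$

Hence it is impossible for one bandwidth to be unbiased on a set and another on its complement. A local form of this fact says that two bandwidths that work well on adjacent regions can disagree only through what $f$ does in the gap between the regions. Two touching $C^\alpha$ boundaries leave a gap of width $h^\alpha$ at distance $h$, which permits $J\approx h^{\alpha-1}$. The requirement $J^2t\ll h^4$ now becomes $\alpha>\alpha_d$.

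## 3. TRIMMED CROSS-VALIDATION

It is assumed throughout that $d\ge2$ and that

(3.1) $K$ is a radially symmetric probability density,

(3.2) $K$ is infinitely differentiable and supported in the unit ball.

Fix $\alpha\in(\alpha_d,2)$, $L\ge1$ and $\eta\in(0,1/2)$. These constants will be removed later by a diagonal argument. Let $\delta>0$ be small, depending on $\alpha$ and $d$, and put

$$h_*=n^{-1/(d+4)},\qquad\Lambda=n^\delta,\qquad t=(\Lambda h_*^{d/(d-1)})^\alpha,\qquad\varphi(h)=h^4+\frac1{nh^d}\ \ge h_*^4 .$$

Let $\mathcal H$ consist of the powers of $1+n^{-2}$ lying in $[n^{-1/d},1]$, and let $\mathcal H_0=\{h\in\mathcal H:\varphi(h)\le\Lambda^2t\}$. Let $\mathcal N$ be an $n^{-1}$-net of the unit sphere, of size polynomial in $n$.

**Trimming.** Let $u:\mathbb R^d\to[0,L]$ be a pilot estimate. For $\nu\in\mathcal N$, define the one-sided window

$$P(x,\nu)=\{y:\ |y-x|\le1/(4L),\ \ (y-x)\cdot\nu\ge|y-x|^\alpha+t\}.$$

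(For one-sided windows near edges, compare Polzehl and Spokoiny (2003).) For $h\in\mathcal H_0$, the *level* of $(x,\nu,h)$ is

$$\max\Big\{\varphi(h),\ \sup_{\ell>0}\ell^{1-d}\int_{P(x,\nu)\cap B(x,\ell)}(u-K_hu)^2\Big\}.$$

Let $\mu(x)$ be the least level at $x$, attained at $(\nu(x),h(x))$, with ties broken in a fixed order. Define

$$u^*(x)=K_{h(x)}u(x),\qquad Z=\Big\{x:(u(x)-u^*(x))^2>\frac{\mu(x)}{\Lambda t}\Big\}.\tag{3.3}$$

Trimming replaces $u$ by $u^*$ on $Z$.

**Validation.** Let $\Omega=[-2L,2L]^d$. The pilot estimates come from the next lemma. Its proof, in section 8, is a standard combination of sleeping experts (Freund, Schapire, Singer and Warmuth (1997), Blum and Mansour (2007)) with linear accuracy constraints (Hébert-Johnson, Kim, Reingold and Rothblum (2018)).

**Lemma 1:** *Suppose at most $N$ objects of the following two kinds are given: pairs $(S,g)$ with $S\subset\Omega$ and $0\le g\le L$, and functions $T$ supported in $\Omega$ with $|T|\le1$ and $\int T^2\le1/m$. From $m$ observations one can form an estimate $u:\mathbb R^d\to[0,L]$ such that, if $f\le L$, then with probability at least $1-n^{-2}$,*

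$$\int_S(u-f)^2\le\int_S(g-f)^2+\frac{C\log(nN)}m,\qquad\Big|\int T(u-f)\Big|\le\frac{C\log(nN)}m$$

*for all the given objects. Here $C$ depends only on $d$ and $L$.*

**The estimator.** Set aside $k=\lceil1/\eta\rceil$ blocks of $m=\lfloor\eta n/k\rfloor$ observations each. Let $g_h$ be the minimum of $L$ and the kernel estimate based on the remaining observations.

An *atom* is a dyadic cube in $\Omega$ with side between $1/n$ and $1/\log n$, or the intersection of such a cube with a half-space $\{y\cdot\nu\ge b\}$, where $\nu\in\mathcal N$ and $b\in n^{-1}\mathbb Z$.

Start with $W_0=\emptyset$. For $j=1,\dots,k$, apply lemma 1 to block $j$, using

* the pairs $(S,g_h)$ and $(S\setminus W_{j-1},g_h)$, for all atoms $S$ and all $h\in\mathcal H$;
* the functions $(1+\|K\|_\infty)^{-1}(h^d/n)^{1/2}K_h(x-\cdot)$, for $h\in\mathcal H$ and $x$ in an $n^{-2}$-grid of $[-L,L]^d$.

The number of objects is polynomial in $n$. Call the result $u_j$, obtain $u_j^*$ and $Z_j$ from (3.3), and put $W_j=W_{j-1}\cup Z_j$. Let $v_j=u_j$ off $W_j$, and $v_j=u_i^*$ on $W_i\setminus W_{i-1}$ for each $i\le j$. The final estimator is

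$$\tilde f_n=\frac1k\sum_{j=1}^kv_j.\tag{3.4}$$

## 4. MEASURES OF SMOOTHNESS

A *region* is a nonempty bounded open set. Following Marron's report, the smoothness of $f$ on $A$ is measured by

$$s_A(h)=\int_A(K_hf-f)^2 .$$

The density is called *not too smooth on $A$* if, for some $c>0$,

$$s_A(h)\ge c\min(h,1)^4\qquad\text{for all }h>0.\tag{4.1}$$

For bounded $f$, this holds unless $\Delta f=0$ on $A$ in the sense of distributions, or $s_A(h)=0$ for some $h$. Indeed, suppose $G\in C_c^\infty(A)$ has $\int f\Delta G\neq0$. Then $\int(K_hf-f)G=\int f(K_hG-G)$ is of exact order $h^2$, and the Schwarz inequality gives (4.1) for small $h$. Also, $s_A$ is continuous and tends to $\int_Af^2>0$ as $h\to\infty$.

In particular, (4.1) holds whenever $f$ does not agree almost everywhere on $A$ with a $C^\infty$ function. It also holds for real analytic $f$, such as finite normal mixtures. For these, either exception would extend to all of $\mathbb R^d$, which the Fourier transform rules out.

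Under (4.1), $\int_Af>0$, so the integrated variance $n^{-1}\int_A\{(K_h^2)*f-(K_hf)^2\}$ is at least $c/(nh^d)$ for small $h$. Hence

$$M_n(A,h)\ge c\min(1,\varphi(h))\qquad\text{for all }n\text{ and }h.\tag{4.2}$$

For $1<\alpha\le2$, a region has a *$C^\alpha$ boundary* if, near each boundary point and after a rotation, it is the set above the graph of a function whose gradient is Hölder of order $\alpha-1$.

For uniform statements, let $\mathcal A(\alpha,L)$ be the class of regions $A\subset[-L,L]^d$ with the following two properties.

(4.3) Each $z\in\partial A$ has a unit vector $\nu_z$ such that, for $|y-z|\le1/L$, one has $y\in A$ if $(y-z)\cdot\nu_z>|y-z|^\alpha/4$, and $y\notin A$ if $(y-z)\cdot\nu_z<-|y-z|^\alpha/4$.

(4.4) In any ball of radius $\ell$, the points within distance $s$ of $\partial A$ have volume at most $Ls\ell^{d-1}$.

These classes grow as $\alpha$ decreases and $L$ increases. By compactness, a region with a $C^{\alpha'}$ boundary, $\alpha'>\alpha$, lies in $\mathcal A(\alpha,L)$ for large $L$.

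## 5. OPTIMALITY THEOREMS

Recall that $d\ge2$ and that $K$ satisfies (3.1) and (3.2).

**Theorem 1:** *There is a sequence of estimators $\tilde f_n$, depending only on $K$ and the data, with the following property. For every region $A$ with a $C^\alpha$ boundary for some $\alpha>\alpha_d$, and every bounded density satisfying (4.1),*

$$\limsup_{n\to\infty}\frac{E\int_A(\tilde f_n-f)^2}{\inf_{h>0}M_n(A,h)}\le1 .$$

**Theorem 2:** *Let $1<\alpha<\alpha_d$. There is an $\epsilon>0$ such that, for any sequence of estimators $\tilde f_n$, there exist a region $A$ with a $C^\alpha$ boundary and a continuous, compactly supported density satisfying (4.1), for which*

$$\limsup_{n\to\infty}\ n^{-\epsilon}\,\frac{E\int_A(\tilde f_n-f)^2}{\inf_{h>0}M_n(A,h)}=\infty .$$

In theorem 2, neither $A$ nor $f$ changes with $n$. Theorem 1 follows from a uniform inequality, which does not need (4.1).

**Theorem 3:** *Let $\alpha_d<\alpha<2$, $L\ge1$ and $0<\eta<1/2$. There is an $n_0$ such that, for $n\ge n_0$, the estimator (3.4) satisfies*

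$$E\int_A(\tilde f_n-f)^2\le(1+7\eta)M_n(A,h)+\eta\,\varphi(h)$$

*for all densities $f\le L$, all $A\in\mathcal A(\alpha,L)$ and all $h\in[n^{-1/d},1]$.*

## 6. REMARKS

**Remark 6.1:** Theorem 1 assumes no continuity of $f$. The density may behave arbitrarily near $\partial A$, and the best bandwidths of overlapping regions may have different orders of magnitude.

**Remark 6.2:** For a second order kernel, the condition in Marron's report is $s_A(h)/h^2\to\infty$, which excludes densities with bounded second derivatives. Condition (4.1) excludes only the degenerate cases described in section 4.

**Remark 6.3:** The estimator is designed to establish what is possible. It need not integrate to one, it is not a kernel estimator with a selected bandwidth, and no claim is made about moderate samples.

**Remark 6.4:** The case $\alpha=\alpha_d$ is not settled here. Nor are regions with corners, general convex regions, or kernels violating (3.1) or (3.2).

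## 7. TWO BANDWIDTHS ACROSS A HYPERPLANE

The next lemma makes the idea of section 2 local and quantitative.

**Lemma 2:** *Let $|u|\le1$, $0<h\le h'$, $\rho=h'/h$, $\Lambda\ge1$, $\gamma>0$ and $H=\{y:y_d>0\}$. Put*

$$w=(u-K_hu)1_H+(u-K_{h'}u)1_{H^c}.$$

*Suppose that, for every $\ell\in[h,h']$,*

$$\int_{|y|\le\Lambda\ell,\ |y_d|>\gamma\ell}w^2\le M\ell^{d-1}.\tag{7.1}$$

*Then for each integer $N>d$, with $C$ depending only on $K$ and $N$,*

$$|K_hu(0)-K_{h'}u(0)|\le C\log^{2N}(2\rho)\Big\{\rho^{1/2}\big(\gamma+\sqrt{M/h}\,\big)+\rho^2\Lambda^{d-N}\Big\}.$$

*Proof.* Assume $\gamma\le1$, since otherwise the claim is trivial. Rescale so that $h'=1$ and $h=1/\rho$. This leaves $M/h$ unchanged. Put

$$p=u-K_hu,\qquad q=u-K_1u,\qquad J=q-p,\qquad Q=J1_H .$$

Then $q=Q+w$, and the quantity to be bounded is $J(0)$.

*An equation for $J$.* By (3.1) and (3.2), the function $\psi(\xi)=(1-\widehat K(\xi))/|\xi|^2$ is smooth, has bounded derivatives, and is comparable to $(1+|\xi|^2)^{-1}$. Define $R$ by

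$$\widehat R(\xi)=h^2\psi(h\xi)\widehat K(\xi)/\psi(\xi).$$

The functions $R/h^2$ are Schwartz functions, uniformly in $h\le1$. Since $\widehat R\,(1-\widehat K)=(1-\widehat{K_h})\widehat K$, it follows that $R*q=K_1p$. Convolutions commute, so $J=K_hq-K_1p$. Thus, with $S=K_h-R$,

$$J=S*Q+S*w.\tag{7.2}$$

Moreover,

$$1-\widehat S(\xi)=\frac{h^2\psi(h\xi)}{\psi(\xi)}\ge c\{h^2+\min(1,h^2|\xi|^2)\}.\tag{7.3}$$

*An energy bound, when $\gamma\le h$.* Let $\chi(y)=(1+|y|/b)^{-N}$, where $b\ge1$ is a constant. Put $F=\chi Q$ and $X^2=\|F\|^2-\langle S*F,F\rangle$, with norms taken in $L^2$. As $F$ vanishes off $H$, (7.3) gives

$$\|F\|\le CX/h,\qquad\|F1_{\{|y_d|\le2h\}}\|\le\|F-F(\cdot-2he_d)\|\le CX.\tag{7.4}$$

Multiply (7.2) by $\chi^2Q$ and integrate. Since $JQ=Q^2$ and $S$ is even,

$$X^2=\langle S*w,\chi F\rangle+\frac12\iint S(x-y)(\chi(x)-\chi(y))^2Q(x)Q(y)\,dx\,dy .$$

(This is a form of the IMS localization formula; see Cycon, Froese, Kirsch and Simon (1987).) Now

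$$(\chi(x)-\chi(y))^2\le N^2b^{-2}|x-y|^2(1+|x-y|)^{2N}\chi(x)\chi(y),$$

and $\int|S(z)||z|^2(1+|z|)^{2N}dz\le Ch^2$. So the double integral is at most $Cb^{-2}h^2\|F\|^2\le Cb^{-2}X^2$. Fixing $b$ large gives $X^2\le2|\langle S*w,\chi F\rangle|$.

Write $w=w_1+w_2$, where $w_2=w1_{\{|y_d|\le\gamma\}}$. By (7.1) with $\ell=1$,

$$\|\chi w_1\|\le\sqrt M+C\Lambda^{d-N}.$$

Since $\chi(x)\le(1+|x-y|)^N\chi(y)$, also $\|\chi\,(S*w_1)\|\le C\|\chi w_1\|$. Finally,

$$|K_hw_2|\le C(\gamma/h)1_{\{|y_d|\le2h\}},\qquad|R*w_2|\le Ch^2\gamma .$$

Use the second part of (7.4) for the term $K_hw_2$, and the first part for the other two terms. The result is

$$X\le C\{\gamma h^{-1/2}+h^{-1}(\sqrt M+\Lambda^{d-N})\}.\tag{7.5}$$

*The value at the origin.* Let $Y_0=0,Y_1,\dots$ be a random walk with step density $K_h$, and let $\mathcal E_j$ be the event $\{Y_1,\dots,Y_j\in H\}$. Put $I=\lfloor\min(1/h,1/\gamma)^2\rfloor$. Iterating the identity $J=K_h(J1_H)+K_hw-R*q$ gives

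$$J(0)=\sum_{j=1}^IE[w(Y_j);\mathcal E_{j-1}]-\sum_{j=0}^{I-1}E[(R*q)(Y_j);\mathcal E_j]+E[Q(Y_I);\mathcal E_I].\tag{7.6}$$

The last coordinate of the walk has symmetric, continuously distributed steps. By Sparre Andersen's theorem (Feller (1971), chapter XII),

$$P(\mathcal E_j)=\binom{2j}j4^{-j}\le(j+1)^{-1/2}.$$

With $\ell_j=h\sqrt j$, the density of $Y_j$ is at most $\int|\widehat K(h\xi)|^jd\xi\le C\ell_j^{-d}$. Conditioning at time $\lfloor j/2\rfloor$ shows that the law of $Y_j$ restricted to $\mathcal E_{j-1}$ has density at most $Cj^{-1/2}\ell_j^{-d}$. By Hoeffding's inequality, $Y_j/\ell_j$ has uniformly subgaussian tails.

The Schwarz inequality and (7.1) now give, for $j\le I$,

$$E[|w(Y_j)|;\mathcal E_{j-1}]\le Cj^{-3/4}\sqrt{M/h}+C\Lambda^{-N}+2P(\mathcal E_{j-1},\ |(Y_j)_d|\le\gamma\ell_j).$$

Because $\gamma\ell_j\le h$, the last probability is at most $C\gamma\sqrt j\,P(\mathcal E_{j-1},\ (Y_{j-1})_d\le2h)$. From any point of the strip $0\le y_d\le2h$, the walk has probability at least $c$ of leaving $H$ within a bounded number of steps. So the expected number of visits to the strip before leaving $H$ is bounded, whatever the starting point. The last probabilities therefore sum, over $i\le j<2i$, to at most $C\gamma\sqrt i\,P(\mathcal E_{i-1})\le C\gamma$. Hence the first sum in (7.6) is bounded in absolute value by

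$$C\{\rho^{1/2}\sqrt{M/h}+\rho^2\Lambda^{-N}+\gamma\log(2\rho)\}.$$

If $\gamma>h$, the bounds $|R*q|\le Ch^2$ and $|Q|\le2$ show that the other two terms of (7.6) are at most $C(h^2\sqrt I+1/\sqrt I)\le C\gamma$.

If $\gamma\le h$, then $I$ is comparable to $h^{-2}$. Truncating $|Y_j|$ at $\log(2\rho)$ gives

$$E[\chi(Y_j)^{-2};\mathcal E_j]\le C(j+1)^{-1/2}\log^{2N}(2\rho),\qquad j\le I .$$

Also $|(R*q)(y)|\le Ch^2\chi(y)^{-1}(\|F\|+\|\chi w_1\|+\gamma)$, and $E[F(Y_I)^2;\mathcal E_I]\le Ch\|F\|^2$. So the other two terms of (7.6) are at most

$$Ch\log^{2N}(2\rho)\,(\|F\|+\|\chi w_1\|+\gamma).$$

By (7.4) and (7.5), this has the required size. ∎

## 8. PROOF OF THEOREMS 3 AND 1

Until the proof of theorem 1, constants and $o(\cdot)$ terms depend only on $K,\alpha,L,\eta$, and $n$ is large.

### Proof of lemma 1

Assign to each pair the map $T_e(v)=(v-g)1_S$, and to each $T$ the two constant maps $T_e(v)=\pm T$. Give every index $e$ the weight $\pi_e=1$, and process the observations one at a time.

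At each step, choose $v(x)\in[0,L]$ to be a zero of the nondecreasing affine function $\sum_e\pi_eT_e(v)(x)$ of $v(x)$. If there is no zero, take $0$ when the function is positive and $L$ when it is negative. Then $\sum_e\pi_eb_e\le0$, where $b_e=\int T_e(v)(v-f)$.

Let $Y$ be the next observation, and put

$$\xi_e=\int T_e(v)v-T_e(v)(Y),\qquad\sigma_e=\int T_e(v)^2 .$$

Conditionally on the past, $E\xi_e=b_e$, $|\xi_e|\le C_1$ and $E\xi_e^2\le C_1\sigma_e$, where $C_1=C_1(d,L)$. With $\lambda=1/(6C_1)$, it follows that $Ee^{\pm\lambda\xi_e}\le1\pm\lambda b_e+C_1\lambda^2\sigma_e$.

Multiply $\pi_e$ by $\exp(\lambda\xi_e-2C_1\lambda^2\sigma_e)$. This factor has conditional mean at most $1+\lambda b_e$, so $\sum_e\pi_e$ is a supermartingale. So is the running product $\pi'_e$ of the factors $\exp(-\lambda\xi_e+\lambda b_e-C_1\lambda^2\sigma_e)$. With probability at least $1-n^{-2}$, all final values of $\pi_e$ and $\pi_e'$ are at most $4Nn^2$. Taking the logarithm of $\pi_e\pi'_e$ then gives

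$$\sum_{\text{steps}}(b_e-\sigma_e/2)\le C\log(nN).$$

For a pair, $2b_e-\sigma_e=\int_S\{(v-f)^2-(g-f)^2\}$. For a function $T$, $\sigma_e\le1/m$. By convexity, the average $u$ of the $m$ functions $v$ has the stated properties. ∎

### The choice of $\delta$

Suppose $h_*^4\le\mu\le\Lambda^4t$. Every $h$ with $\varphi(h)\le\mu$ lies between

$$h_0=(n\mu)^{-1/d}\qquad\text{and}\qquad h_1=\mu^{1/4}.$$

It is claimed that, if $\delta$ is small enough,

$$\frac{h_1}{h_0}\Big(h_1^{2\alpha-2}+\frac{t^2}{h_0^2}+\frac\mu{h_0}\Big)\le\Lambda^{-d-20}\,\frac\mu t.\tag{8.1}$$

Put $\beta=\alpha d/(d-1)$, so that $6d/(3d-2)<\beta<4$, and write $\mu=\lambda h_*^4$. Ignore factors that are bounded powers of $\Lambda$. Then $t=h_*^\beta$ and $1\le\lambda\le h_*^{\beta-4}\le h_*^{-2}$. The three terms on the left of (8.1), divided by $\mu/t$, are

$$h_*^{2\alpha+\beta-6}\lambda^{1/d+\alpha/2-5/4},\qquad h_*^{3\beta-6}\lambda^{3/d-3/4},\qquad h_*^{\beta-1}\lambda^{1/4+2/d}.$$

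It suffices to bound each by a positive power of $h_*$.

In the first, $2\alpha+\beta-6=\frac{3d-2}{d-1}(\alpha-\alpha_d)\ge3(\alpha-\alpha_d)$. The exponent of $\lambda$ is at most $(\alpha-\alpha_d)/2$, because $1/d-1/(3d-2)\le1/4$. So this term is at most $h_*^{2(\alpha-\alpha_d)}$.

The second is at most $h_*^{3\beta-6}$ for $d\ge4$, at most $h_*^{12/7-1/2}$ for $d=3$, and at most $h_*^{3-3/2}$ for $d=2$.

The third is at most $h_*$ raised to the power $\beta-1-(4-\beta)(1/4+2/d)$. This exponent increases with $\beta$, and at $\beta=6d/(3d-2)$ it equals

$$\frac{3d^2-16d+32}{2d(3d-2)}>0 .$$

This proves (8.1). In particular, $r=h_0/\Lambda$ satisfies $\Lambda^{19}t\le r\le h_*$.

### Two properties of trimming

An inverse inequality is needed first. Let $F=K_hu-K_{h'}u$, with $0\le u\le L$ and $h,h'\ge h_0$. On a segment of length $r$, $F$ is within $C_N\Lambda^{-N}$ of a polynomial of degree less than $N$. Take $N$ large and use the equivalence of norms on such polynomials. For each point $x$ and unit vector $\omega$,

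$$F(x)^2\le\frac Cr\int_{r/2}^rF(x+s\omega)^2ds+n^{-2}.$$

Average over a set of directions of spherical measure $\sigma$. If $\Sigma$ is the set of vectors with these directions and with lengths in $[r/2,r]$, then

$$F(x)^2\le\frac C{\sigma r^d}\int_{x+\Sigma}F^2+n^{-2}.\tag{8.2}$$

**Lemma 3:** *If $(x,\nu,h)$ and $(x,\nu',h')$ both have level at most $\mu$, then*

$$(K_hu(x)-K_{h'}u(x))^2\le\Lambda^{-3}\mu/t .$$

*Proof.* The claim is trivial if $\mu>\Lambda^4t$, so (8.1) may be used. Take $x=0$ and $h\le h'$. Put $\theta=|\nu+\nu'|$ and $\theta_0=\Lambda^5(h_1^{\alpha-1}+t/h_0)$.

Suppose $\theta\ge\theta_0$, so that the windows overlap. Consider the directions $\omega$ with $\omega\cdot(\nu+\nu')\ge\theta/2$ and $|\omega\cdot(\nu-\nu')|\le\theta/4$. They have measure at least $c\theta$, and both $\omega\cdot\nu$ and $\omega\cdot\nu'$ are at least $\theta/8$. Since $\theta r/16\ge r^\alpha+t$, the corresponding set $\Sigma$ lies in both windows. By (8.2),

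$$F(0)^2\le\frac{C\mu}{\theta r}+n^{-2}\le C\Lambda^{-4}\frac\mu t+n^{-2},$$

which is enough.

Suppose $\theta<\theta_0$, so that the windows are nearly opposite. Put $\gamma=\Lambda^2h_1^{\alpha-1}+\Lambda\theta+t/h_0\le2\Lambda\theta_0$. Let $h\le\ell\le h'$ and $|y|\le\Lambda\ell$. If $y\cdot\nu>\gamma\ell$, then $y\in P(0,\nu)$. If $y\cdot\nu<-\gamma\ell$, then $y\in P(0,\nu')$. So, after rotating $\nu$ to $e_d$, lemma 2 applies to $u/L$ with $M=2\Lambda^{d-1}\mu$. Taking $N$ large and using (8.1),

$$F(0)^2\le C(\log n)^{4N}\Lambda^{d+12}\Lambda^{-d-20}\frac\mu t+n^{-2},$$

which is again enough. ∎

**Lemma 4:** *For every $u$, and every ball $B$ of radius $\ell\le1$, the set $Z$ of (3.3) satisfies*

$$|Z\cap B|\le C\Lambda t\,\ell^{d-1}\log^2n .$$

*Proof.* It is enough to treat radii $\ell$ below a small constant. On $Z$, $h_*^4\le\mu(x)\le L^2\Lambda t$. So $Z\cap B$ splits into $O(\log n)$ sets $U$, on each of which $\mu/2<\mu(x)\le\mu$ for a fixed $\mu$, and $\nu(x)$ is within $1/100$ of a fixed unit vector, say $e_d$.

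Consider the cones $\Gamma=\{z:z_d>3|z|/4\}$ and $\Gamma'=\{z:z_d\ge|z|/4\}$. For a small constant $c_0$,

$$x+z\in P(x,\nu(x))\qquad\text{if }x\in U,\ z\in\Gamma',\ 8t\le|z|\le c_0.\tag{8.3}$$

For $y\in U$, define the depth

$$D(y)=\sup\{|y-x|:x\in U,\ y-x\in\Gamma\},$$

with $\sup\emptyset=0$. Each line parallel to $e_d$ meets $\{D\le16t\}$ in a set of diameter at most $16t$. So this part of $U$ has volume at most $Ct\ell^{d-1}$.

Now fix $s=2^i\cdot16t\le2\ell$, with $i\ge0$. Two points of $\{D\le2s\}$ at horizontal distance at most $s/4$ have vertical distance at most $2s$. Hence $\{s<D\le2s\}$ is covered by $C(\ell/s)^{d-1}$ cubes of diameter $s/4$.

Let $Q$ be one of these cubes, containing a point $y_0$ with $s<D(y_0)\le2s$. Choose $x\in U$ with $y_0-x\in\Gamma$ and $s<|y_0-x|\le2s$. Then $Q-x\subset\Gamma'$. Let $\Sigma=\{z\in\Gamma:r/2\le|z|\le r\}$. By (8.3), both $Q$ and $Q+\Sigma$ lie in $P(x,\nu(x))$. Also $y+\Sigma\subset P(y,\nu(y))$ for every $y\in U$.

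Put $e=u-K_{h(x)}u$. For $y\in Q\cap U$, (8.2) gives

$$(u^*(y)-K_{h(x)}u(y))^2\le\frac{C\mu}r+\frac C{r^d}\int_{y+\Sigma}e^2+n^{-2}.$$

The first and last terms are $o(\mu/(\Lambda t))$. Since $y\in Z$, it follows that

$$e(y)^2+r^{-d}\int_{y+\Sigma}e^2\ge\frac{c\mu}{\Lambda t}.$$

The level at $x$ is at most $\mu$, so the integral of the left side over $Q$ is at most

$$C\mu s^{d-1}+C\min(1,(s/r)^d)\,\mu(3s+r)^{d-1}\le C\mu s^{d-1}.$$

Hence $|Q\cap U|\le C\Lambda ts^{d-1}$. Sum over the cubes, over the $O(\log n)$ values of $s$, and over the sets $U$. ∎

### Approximation of the region

Let $A\in\mathcal A(\alpha,L)$. Choose a dyadic $\ell_0$, comparable to $t^{1/\alpha}$, with $(\sqrt d\,\ell_0)^\alpha\le t/100$. Take the maximal dyadic cubes contained in $A$ with sides in $[\ell_0,1/\log n]$.

Each remaining dyadic cube of side $\ell_0$ that meets $A$ contains a point $z\in\partial A$. Intersect it with an admissible half-space which agrees on the cube, up to $O(1/n)$, with $\{(y-z)\cdot\nu_z\ge t/8\}$. By (4.3), this atom lies in $A$. Also by (4.3), if $y\in A$ lies in the cube but not in the atom, then $y-t\nu_z/4\notin A$.

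Let $A^-$ be the union of all these disjoint atoms. Then $A^-\subset A$, and $A\setminus A^-$ lies within $t/4$ of $\partial A$. By (4.4), the number of atoms is at most $C\ell_0^{1-d}\le C\Lambda^{-1}nh_*^4$. Furthermore,

$$\text{each }x\in A\text{ has a }\nu\in\mathcal N\text{ with }P(x,\nu)\subset A^-.\tag{8.4}$$

To see this, let $z$ be a boundary point nearest to $x$, at distance $s$. If $s>1/(2L)$, any $\nu$ will do. Otherwise, (4.3) and $B(x,s)\subset A$ force $x=z+s\nu_z$. Take $\nu$ within $1/n$ of $\nu_z$. If $y\in P(x,\nu)$ and $|y'-y|\le t/4$, then

$$(y'-z)\cdot\nu_z\ge s+|y-x|^\alpha+t/2\ge|y'-z|^\alpha/2 .$$

So $y'\in A$, and therefore $y\in A^-$.

### Proof of theorem 3

Moving $h$ to a neighboring point of $\mathcal H$ changes $\hat f_n(\cdot,h)$ by $O(n^{-3/2})$ in $L^2$. So it suffices to treat $h\in\mathcal H$.

Apply lemma 1 at each stage, conditionally on the earlier data. The exceptional event contributes $O(n^{-2})$ to every expectation below. Outside it, summing over the atoms of $A^-$ gives

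$$\int_{A^-\setminus W}(u_j-f)^2\le\int_{A^-\setminus W}(g_h-f)^2+o(h_*^4)\qquad\text{for }W=\emptyset\text{ and }W=W_{j-1}.\tag{8.5}$$

Since $K_h(u_j-f)$ has Lipschitz constant $C/h$, the linear constraints give

$$\sup_A\,(K_hu_j-K_hf)^2\le C\varphi(h)\log^2n.\tag{8.6}$$

Let $U_j=(A\setminus A^-)\cup(A\cap W_j)$. By (4.4) and lemma 4, $|U_j|\le C\Lambda t\log^2n$. The main step is to show that

$$E\int_{U_j}(v_j-g_h)^2=o(M_n(A,h)+\varphi(h)).\tag{8.7}$$

If $h\notin\mathcal H_0$, this follows at once from $\varphi(h)>\Lambda^2t$. So let $h\in\mathcal H_0$. For each stage $i$, put

$$D_i=\int_{A^-}(u_i-K_hu_i)^2,\qquad\bar\mu_i(x)=\max\Big\{\varphi(h),\ \sup_{\ell>0}\ell^{1-d}\int_{A^-\cap B(x,\ell)}(u_i-K_hu_i)^2\Big\}.$$

By (8.5), (8.6) and $s_A(h)\le M_n(A,h)$,

$$ED_i\le CM_n(A,h)+C\varphi(h)\log^2n .$$

By (8.4), for each $x\in A$ some triple $(x,\nu,h)$ has level at most $\bar\mu_i(x)$. Lemma 3 and (3.3) then give

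$$(u_i^*-K_hu_i)^2\le\frac{\bar\mu_i}{\Lambda^3t}\ \text{ on }A,\qquad(u_i-K_hu_i)^2\le\frac{4\bar\mu_i}{\Lambda t}\ \text{ on }A\setminus Z_i.\tag{8.8}$$

Suppose a set $U\subset A$ meets every ball of radius $\ell$ in volume at most $\tau\ell^{d-1}$. The Vitali covering lemma gives $|U\cap\{\bar\mu_i>\mu\}|\le C\tau D_i/\mu$ for $\mu\ge\varphi(h)$. Since $h_*^4\le\bar\mu_i\le C$,

$$\int_U\bar\mu_i\le C\tau(\varphi(h)+D_i\log n).$$

This applies to $A\cap Z_i$ with $\tau=C\Lambda t\log^2n$, and to $A\setminus A^-$ with $\tau=Ct$. Combining it with (8.8),

$$\int_{A\cap Z_i}(u_i^*-K_hu_i)^2+\int_{(A\setminus A^-)\setminus Z_i}(u_i-K_hu_i)^2\le\frac{C\log^3n}\Lambda(\varphi(h)+D_i).$$

The right side has expectation $o(M_n(A,h)+\varphi(h))$. By the definition of $v_j$, it remains only to compare $K_hu_i$ with $g_h$ on $U_j$. Since $nh^d\ge1$, the usual moment bound gives $E(g_h-K_hf)^4\le C\varphi(h)^2$ at every point. By (8.6), the Schwarz inequality and the bound on $|U_j|$,

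$$E\int_{U_j}(K_hu_i-g_h)^2=o(\varphi(h)).$$

This proves (8.7).

Now $v_j=u_j$ on $A\setminus U_j$, which is contained in $A^-\setminus W_{j-1}$. By (8.5),

$$\int_A(v_j-f)^2\le\int_{A^-\setminus W_{j-1}}(g_h-f)^2+(1+\eta)\int_{U_j}(g_h-f)^2+(1+\eta^{-1})\int_{U_j}(v_j-g_h)^2+o(h_*^4).$$

The sets $A^-\setminus W_{j-1}$ and $U_j$ overlap only within $W_j\setminus W_{j-1}$, and these overlaps are disjoint for different $j$. Averaging over $j$, and using convexity and (8.7),

$$E\int_A(\tilde f_n-f)^2\le\Big(1+\eta+\frac1k\Big)E\int_A(g_h-f)^2+o(M_n(A,h)+\varphi(h)).$$

Finally, $g_h$ uses at least $(1-\eta)n$ observations, so $E\int_A(g_h-f)^2\le M_n(A,h)/(1-\eta)$. As $(1+2\eta)/(1-\eta)\le1+6\eta$, theorem 3 follows. ∎

### Proof of theorem 1

For each large integer $i$, apply theorem 3 with $\alpha=\alpha_d+1/i$, $L=i$ and $\eta=1/i$. Take the resulting thresholds $n_i$ to be strictly increasing, and use the $i$-th estimator when $n_i\le n<n_{i+1}$. A given pair $f,A$ meets the hypotheses for all large $i$. Thus, uniformly in $h\in[n^{-1/d},1]$,

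$$E\int_A(\tilde f_n-f)^2\le(1+o(1))M_n(A,h)+o(\varphi(h)).$$

By (4.2), the last term is $o(M_n(A,h))$. Also by (4.2), bandwidths outside this interval have error bounded away from zero, whereas $\inf_hM_n(A,h)\to0$ because $f\in L^2$. ∎

## 9. PROOF OF THEOREM 2

Two regions will be built which touch along part of a hyperplane and are separated elsewhere by thin gaps. Oscillations hidden in the gaps sustain a small jump of $f$ across the contact set, while each region keeps a nearly unbiased bandwidth. The location of the jump is then concealed, as in Korostelev and Tsybakov (1993).

Write points as $y=(z,s)\in\mathbb R^{d-1}\times\mathbb R$. Fix a small $\delta>0$ and an integer $N\ge3/\delta$.

### A half-space profile

For $\xi\in\mathbb R^{d-1}$ with $1/2\le|\xi|\le3/2$, let

$$k_\xi(s)=\int K(z,s)\cos(\xi\cdot z)\,dz .$$

Then $k_\xi\ge0$, $k_\xi(0)>0$ and $\int k_\xi\le1-c$. So the equation

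$$V_\xi=k_\xi+k_\xi*(V_\xi1_{\{s>0\}})$$

is solved by a Neumann series, and $V_\xi\ge k_\xi$. The $j$-th term of the series is supported in $|s|\le j+1$. Each of its derivatives in $(\xi,s)$ is bounded by $(1-c)^j$ times a polynomial in $j$.

Let $a(\xi)\ge0$ be smooth, even, not identically zero, and compactly supported in $1/2<|\xi|<3/2$. Put

$$b(z)=\int a(\xi)e^{i\xi\cdot z}d\xi,\qquad V(z,s)=\int a(\xi)V_\xi(s)e^{i\xi\cdot z}d\xi .$$

These are real Schwartz functions, and $V(0)>0$. Let $\vartheta$ be the signed measure $V1_{\{s>0\}}dy+b(z)\,dz\,\delta_0(ds)$, where $\delta_0$ is the unit mass at zero. Then

$$K*\vartheta=V,\qquad\|K_\Lambda*\vartheta\|_\infty\le C\Lambda^{-N}\quad(\Lambda\ge1).\tag{9.1}$$

The second statement holds because the Fourier transform of $\vartheta$ is bounded and vanishes near the origin.

### The construction for one sample size

Let $n$ be large, $\Lambda=n^\delta$ and $h=n^{-1/(d+4)}$. Define $\kappa$ and $\ell$ by

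$$\kappa h=(h/\Lambda)^\alpha,\qquad n\kappa^2\ell^{\alpha+d-1}=1 .$$

Then $\ell^{\alpha+d-1}=\Lambda^{2\alpha}h^{d+6-2\alpha}$. The assumption $\alpha<\alpha_d$ is equivalent to

$$\frac{d+6-2\alpha}{\alpha+d-1}>\frac d{d-1}.$$

So, for $\delta$ small,

$$\ell^{d-1}/h^d+\ell/h\le\Lambda^{-2d-8}.\tag{9.2}$$

Fix the following smooth functions.

* $\chi$ takes values in $[0,1]$, equals 1 on the ball of radius $1/2$, and vanishes outside the unit ball.
* $\Theta$ increases from 0 on $(-\infty,0]$ to 1 on $[1,\infty)$.
* $\phi$ is supported in $(0,1)$, has integral 1, and has vanishing moments of orders $1,\dots,N$.
* $p$ has period 1 and mean 1, and is supported in $[1/8,3/8]$ modulo 1.
* $p_1\ge0$ has period 1, equals 1 on $[1/8,3/8]$, and vanishes on $[1/2,1]$.

Let $B$ be a ball with center $(z_B,0)$ and radius $r\in[1/\Lambda,1]$. The gap between the regions will have height

$$G(z)=\kappa h\,p_1(\Lambda z_1/h)\,\chi(2(z-z_B)/r,\,0).$$

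Let $y_i=(z^{(i)},0)$ run through the points of a lattice of spacing $3\Lambda h$ in the hyperplane that lie within $r/8$ of the center of $B$. Choose $c_1>0$ so that $V\ge V(0)/2$ on the ball of radius $2c_1$.

From a grid of side $\ell$ in $\mathbb R^{d-1}$, retain the cubes that lie within $c_1h$ of some $z^{(i)}$ and on which $G=0$. Since $\ell\ll h/\Lambda\ll h$, their number $I$ satisfies

$$I\ge c(r/\Lambda)^{d-1}\ell^{1-d}.$$

Over each retained cube place a *tooth*, namely the set between $s=0$ and a smooth bump of fixed shape and height $\ell^\alpha$. Attach a bit to each tooth, and let $\Psi(z)$ be the sum of the bumps whose bits equal 1. The $C^\alpha$ norms of $G$ and $\Psi$ are bounded independently of $n$ and of the bits. Within $B$, the two regions are

$$A_0=\{s<\Psi(z)\},\qquad A_1=\{s>\Psi(z)+G(z)\}.$$

The perturbation of the density is the smooth, uniformly bounded function

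$$u(y)=\sum_i\chi\Big(\frac{y-y_i}{\Lambda h}\Big)\Big[\kappa V\Big(\frac{y-y_i}h\Big)\Theta(n^2(s-\Psi(z)))+b\Big(\frac{z-z^{(i)}}h\Big)p\Big(\frac{\Lambda z_1}h\Big)\phi\Big(\frac s{\kappa h}\Big)\Big].$$

The second term is supported in the gap. So $u=0$ on $A_0$. On $A_1$, apart from a set of volume $O(n^{-2})$, $u$ equals

$$v(y)=\kappa\sum_i\chi\Big(\frac{y-y_i}{\Lambda h}\Big)V\Big(\frac{y-y_i}h\Big).$$

Let $u^0$ be $u$ with the factor $\Theta$ replaced by $1_{\{s>0\}}$. Consider one summand of $u^0$ in the coordinates $(y-y_i)/h$, and integrate it against a translate of $K$ or of $K_\Lambda$. Each of the following operations changes the integral by $O(\Lambda^{-N})$:

* removing $\chi$, by the rapid decay of $V$ and $b$;
* replacing $\phi(s/\kappa)\,ds$ by $\kappa\delta_0(ds)$, by Taylor's theorem and $\kappa\le1/\Lambda$;
* replacing $p$ by 1, by $N$ integrations by parts.

The summand has now become $\kappa\vartheta$. There are at most $n$ summands, so (9.1) gives

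$$\|K_hu^0-v\|_\infty+\|K_{\Lambda h}u^0\|_\infty\le C/n .$$

The difference $u-u^0$ is $O(\kappa)$ and is supported in $0\le s\le2\ell^\alpha$. Its convolution with $K_h$ or $K_{\Lambda h}$ therefore has square integral at most $C\kappa^2\ell^{2\alpha}/h$. Thus, for any bounded regions that have the stated form in $B$, and for all values of the bits,

$$\int_{A_0}(K_{\Lambda h}u-u)^2+\int_{A_1}(K_hu-u)^2\le C\kappa^2\ell^{2\alpha}/h+Cn^{-2}.\tag{9.3}$$

### One density for all sample sizes

Begin with two regions with smooth boundaries, lying in the lower and upper half-spaces, which coincide with those half-spaces inside the unit ball. Carry out the construction in disjoint balls $B_j\subset B(0,1/2)$, with sample sizes $n_j$ and perturbations $u_j$.

Choose these successively. First take $B_j$ with volume at most $2^{-j}/n_{j-1}$. Then take $n_j$ so large that $n_j^\delta$ exceeds $4^j$, the reciprocal of the radius of $B_j$, and the sum of the $C^2$ norms of $u_1,\dots,u_{j-1}$ for all values of their bits. The boundary perturbations have disjoint supports and bounded $C^\alpha$ norms, so the resulting regions $A_0$ and $A_1$ have $C^\alpha$ boundaries.

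Let $f_1$ be a smooth, compactly supported density vanishing on the unit ball. Let $f_0$ be a compactly supported $C^2$ density, positive on the closed unit ball and on the support of $f_1$. Choose $f_0$ so that it fails to be $C^\infty$ near each of the points $(0,\pm3/4)$. For a small constant $c_0>0$, put

$$f=f_0+c_0\sum_j2^{-j}\Big(u_j-f_1\int u_j\Big).$$

This is a continuous, compactly supported density, bounded below on the unit ball and on the support of $f_1$. By section 4, it satisfies (4.1) on both regions.

Take $n=n_j$, and use the bandwidth $\Lambda h$ on $A_0$ and $h$ on $A_1$. The integrated variances are $O(h^4)$. The integrated square bias due to $f_0$, $f_1$ and the earlier perturbations is $O(\Lambda^6h^4)$. The later perturbations have total square integral $O(1/n)$. By (9.3) and (9.2), for $i=0,1$ and all values of the bits,

$$\inf_{h'>0}M_n(A_i,h')\le C\Lambda^6h^4+C\kappa^2\ell^{2\alpha}/h\le C\Lambda^{-2d-2}\,\frac{\ell^{1-d}}n.\tag{9.4}$$

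### The risk of an arbitrary estimator

Let all bits be independent and uniform, and keep $n=n_j$. Each tooth of stage $j$ lies in $A_0\cup A_1$, whatever its bit. Changing that bit changes $f$ by at least $c2^{-j}\kappa$ on at least half of the tooth.

The chi-square distance between the two densities is at most $C\kappa^2\ell^{\alpha+d-1}=C/n$. So the Kullback–Leibler divergence between the two laws $P,P'$ of the sample is bounded. The inequality

$$\int\min(dP,dP')\ge\tfrac12e^{-KL(P,P')}$$

(Tsybakov (2009), lemma 2.6) shows that the Bayes risk on each tooth is at least $c4^{-j}\kappa^2\ell^{\alpha+d-1}=c4^{-j}/n$.

On these teeth, $|f-f_0|\le C2^{-j}\kappa$. Project the estimator onto this band, which cannot increase its error there. Let $R_j$ be the risk of the projected estimator on the union of the teeth, regarded as a function of the bits. Then

$$R_j\le C4^{-j}I/n,\qquad ER_j\ge c4^{-j}I/n .$$

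Hence $R_j\ge\frac12c4^{-j}I/n$ with probability bounded away from zero, uniformly in $j$. By the reverse Fatou lemma, some choice of all the bits makes this true for infinitely many $j$. For that choice, one of the two regions, say $A$, satisfies

$$E\int_A(\tilde f_n-f)^2\ge c\Lambda^{-2d}\,\frac{\ell^{1-d}}n$$

for infinitely many $n=n_j$. By (9.4), the ratio of the two errors is at least $cn^{2\delta}$ along this subsequence. Theorem 2 follows with $\epsilon=\delta$. ∎

## 10. REFERENCES

BLUM, A. and MANSOUR, Y. (2007). From external to internal regret. *J. Mach. Learn. Res.* **8**, 1307-1324.

CYCON, H.L., FROESE, R.G., KIRSCH, W. and SIMON, B. (1987). *Schrödinger Operators*. Springer.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

FREUND, Y., SCHAPIRE, R.E., SINGER, Y. and WARMUTH, M.K. (1997). Using and combining predictors that specialize. *Proc. 29th ACM Symp. Theory of Computing*, 334-343.

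HALL, P. (1982). Cross-validation in density estimation. *Biometrika* **69**, 383-390.

HALL, P. and SCHUCANY, W.R. (1989). A local cross-validation algorithm. *Statist. Probab. Lett.* **8**, 109-117.

HÉBERT-JOHNSON, U., KIM, M.P., REINGOLD, O. and ROTHBLUM, G.N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *Proc. 35th Int. Conf. Machine Learning*.

KOROSTELEV, A.P. and TSYBAKOV, A.B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

LEPSKI, O.V., MAMMEN, E. and SPOKOINY, V.G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25**, 929-947.

MARRON, J.S. (undated). Smoothness independent optimal estimation of a not too smooth density. Report, University of North Carolina at Chapel Hill.

MARRON, J.S. (1985). An asymptotically efficient solution to the bandwidth problem of kernel density estimation. *Ann. Statist.* **13**, 1011-1023.

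MIELNICZUK, J., SARDA, P. and VIEU, P. (1989). Local data-driven bandwidth choice for density estimation. *J. Statist. Plann. Inference* **23**, 53-69.

POLZEHL, J. and SPOKOINY, V. (2003). Image denoising: pointwise adaptive approach. *Ann. Statist.* **31**, 30-57.

ROTHBLUM, G.N. and YONA, G. (2021). Multi-group agnostic PAC learnability. arXiv:2105.09989.

STONE, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12**, 1285-1297.

SUN, H., CHZHEN, E., GANASSALI, L. and STOLTZ, G. (2026). A general condition for fast rates in multi-group learning. arXiv:2610.26198.

TOSH, C. and HSU, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. arXiv:2112.12181.

TSYBAKOV, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.
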